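\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear,round}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Concentration and Sure Selection for Metric Dependence Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Metric Dependence Screening (MDS) selects assets by the share of Fr\'echet variation in a point-curve covariate that a scalar target explains. Its guarantees rest on a concentration theorem of Chen, He and Chen for a sliced estimator under $\alpha$-mixing. We give a short, self-contained proof of that theorem. The sliced Fr\'echet variance is an integral of scalar within slice variances, so Jensen's inequality reduces the problem to averages of bounded real variables. An elementary doubling argument controls these averages. The proof uses no metric entropy, no convergence rate for Fr\'echet means, and no lower bound on slice counts or on the empirical variance. It also gives more: with about $n^a$ slices, the probability of an error of order $n^{-\tau}$ improves from $O(n^a\exp\{-cn^{1-3a-4\tau}\})$ to $\exp\{-cn^{1-2\tau}/\log n\}$, for a wider range of $\tau$ and under fewer assumptions. Sure screening and rank consistency follow.
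\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An investor who faces thousands of assets cannot estimate the inputs of mean-variance allocation \citep{markowitz} accurately, and often shortens the list of candidates before computing any weights. Marginal screening \citep{fanlv,lizhongzhu} gives this first stage a statistical basis. Its guarantees come from one estimate: a tail bound for the error of a single score that is strong enough to survive a union bound over all assets.

For scalar covariates, \citet{sevis} screen by explained variability, and \citet{wang} treat dependent financial series with a target built from high frequency Sharpe ratios. \citet{chc} allow the covariate to consist of a daily return and an intraday volatility curve. Their procedure, Metric Dependence Screening (MDS), ranks assets by the Fr\'echet correlation coefficient of \citet{hcc}, estimated by slicing the target. Their main result, Theorem~1, is an exponential tail bound for this estimator. Their sure screening and rank consistency theorems build on it.

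The analysis they describe controls three errors: the slicing bias, the error of the empirical Fr\'echet means, and dependent fluctuations over the whole metric space. It relies on a H\"older condition to bound the entropy of the curves, and on balanced slices.\footnote{The text of \citet{chc} available to us states the theorems without proofs. Our comparison of methods rests on the description in its Sections~1 and~3. We know of no other proof.} Entropy conditions also underlie the concentration bound of \citet{xu} for the Fr\'echet coefficient of determination with independent data.

For the point-curve metric, most of this work can be avoided. The squared distance is an integral over intraday time, and so is the sliced variance. Jensen's inequality moves that integral outside an exponential moment, so we may fix one time point. There, with $M$ slices, the error is at most the largest of $2^{M+1}$ centered scalar averages, one for each choice of signs. Only a scalar inequality for mixing sequences is then needed.

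The ingredients have precedents. \citet{chc} note that their discretized Fr\'echet mean is a componentwise average, and \citet{hcc} use Hilbert space structure to derive null limits. Maximizing over signs is the device behind the Bretagnolle--Huber--Carol inequality \citep[Proposition~A.6.6]{vdvw}. The scalar inequality is due to \citet[inequality~(4.6)]{mpr}, as is the idea of proving it by repeatedly deleting a gap between two blocks. We include a shorter version of their argument. It starts at the block length where a Taylor expansion suffices, and it needs neither their Cantor sets nor their preliminary blocking lemma.

This paper makes two contributions.
\begin{itemize}
\item \textbf{Methodologically}, the concentration theorem is reduced to two short lemmas, both proved here from first principles. No covering argument or external concentration inequality is used, and empty slices and a small denominator need no separate probability bounds.
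\item \textbf{Theoretically}, the same argument removes the H\"older condition on the curves and the balance condition on the slices. It also sharpens the tail bound and widens the admissible range of rates.
\end{itemize}

Section~\ref{sec:method} fixes notation, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. \ref{app:proofs} contains the proofs, and \ref{app:remarks} adds two remarks that the proofs do not use.

\section{Methodology}\label{sec:method}

We recall the objects and the estimator of \citet{chc}, and rewrite the metric in the form used below.

\subsection{Setup: objects and target}

Let $\mathcal U$ be a bounded interval with a finite measure $\mu_{\mathcal U}$, and let $\omega$ be a modulus of continuity with $\omega(h)\to0$ as $h\downarrow0$. The covariate $X=(R,v)$ takes values in $\mathcal X=[-\bar R,\bar R]\times\mathcal V$, where
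\[
\mathcal V=\{v\in C(\mathcal U):0\le v\le\bar v,\ |v(u)-v(u')|\le\omega(|u-u'|)\}.
\]
The random curve $v$ is continuous in $u$, hence jointly measurable. For a weight $w>0$, the metric is
\[
d_X^2\bigl((r,v),(r',v')\bigr)=(r-r')^2+w\int_{\mathcal U}\{v(u)-v'(u)\}^2\,\mu_{\mathcal U}(du).
\]
The target $Y$ is real valued with support $\mathcal Y$.

We treat the return as the value of the curve at one extra point $*$. Put $B=\max\{2\bar R,\bar v\}$, and identify $x=(r,v)$ with the function $x(*)=r/B$, $x(u)=v(u)/B$. Let $\nu$ be the probability measure proportional to $\delta_*+w\mu_{\mathcal U}$, and let $D=B^2\{1+w\mu_{\mathcal U}(\mathcal U)\}$. Then, for all $x,x'\in\mathcal X$,
\begin{equation}\label{eq:metric}
d_X^2(x,x')=D\int\{x(u)-x'(u)\}^2\,\nu(du),\qquad \sup_u|x(u)-x'(u)|\le1.
\end{equation}

\subsection{Metric dependence screening}

Write $F(\mu\mid y)=\E[d_X^2(X,\mu)\mid Y=y]$. The population quantities are
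\[
V_F=\inf_{\mu\in\mathcal X}\E\,d_X^2(X,\mu),\qquad
V(y)=\inf_{\mu\in\mathcal X}F(\mu\mid y),\qquad
\rho=1-\frac{\E V(Y)}{V_F}.
\]
Let $\Omega_1,\dots,\Omega_{M_n}$ be a nonrandom measurable partition of $\mathcal Y$, and put $h_n=\max_m\operatorname{diam}(\Omega_m)$. Given observations $(X_t,Y_t)$, $1\le t\le n$, let $n_m$ count the $Y_t$ in $\Omega_m$, and let $\widehat p_m=n_m/n$. Define
\[
\widehat V_F=\inf_{\mu\in\mathcal X}\frac1n\sum_{t=1}^n d_X^2(X_t,\mu),\qquad
\widehat V_m=\inf_{\mu\in\mathcal X}\frac1{n_m}\sum_{t:Y_t\in\Omega_m}d_X^2(X_t,\mu),
\]
and
\[
\widehat W=\sum_m\widehat p_m\widehat V_m,\qquad \widehat\rho_n=1-\widehat W/\widehat V_F.
\]
Empty slices contribute zero. Since $\widehat W$ permits a different center in each slice, $0\le\widehat W\le\widehat V_F$. If $\widehat V_F=0$, give $\widehat\rho_n$ any value in $[0,1]$. In all cases,
\begin{equation}\label{eq:ratio}
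0\le\widehat\rho_n\le1,\qquad \widehat W=(1-\widehat\rho_n)\widehat V_F.
\end{equation}

With $p=p_n$ assets, let $\rho^k$ and $\widehat\rho_n^k$ be these coefficients for the pair $(X^k,Y)$. The active set is $\mathcal A^\star=\{k:\rho^k>0\}$, with size $s_n$. The screened set is $\widehat{\mathcal A}_n=\{k:\widehat\rho_n^k\ge\kappa n^{-\tau}\}$.

\section{Theoretical properties}\label{sec:theory}

We list the conditions first, and then give the results on concentration, sure screening, and rank consistency. As usual, $\alpha(j)$ is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over all times $t$, events $A$ determined by the observations up to $t$, and events $A'$ determined by those from $t+j$ onward.

\begin{assumption}\label{as:var}
$V_F\ge V_0$ for a constant $V_0>0$.
\end{assumption}

\begin{assumption}\label{as:mix}
The sequence $(X_t,Y_t)$ is stationary, and $\alpha(j)\le e^{-c_0j}$ for all $j\ge1$, where $c_0>0$.
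\end{assumption}

\begin{assumption}\label{as:risk}
For some $\beta\in(0,1]$ and $L_R<\infty$, we have $|F(\mu\mid y)-F(\mu\mid y')|\le L_R|y-y'|^\beta$ whenever $\mu\in\mathcal X$ and $y,y'\in\mathcal Y$.
\end{assumption}

\begin{assumption}\label{as:slice}
$M_n\lesssim n^a$ and $h_n\lesssim n^{-a}$ for some $a\in(0,1)$.
\end{assumption}

Assumptions~\ref{as:var}--\ref{as:risk} are Assumptions~1, 4 and~5 of \citet{chc}. In place of Assumption~\ref{as:slice}, their Assumptions~2 and~3 require, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:old}
\begin{gathered}
\omega(h)\le C_\omega h^\gamma,\qquad M_n\asymp n^a\ \text{ with }\ 0<a<\frac{\gamma}{1+3\gamma},\\
\Pr(Y\in\Omega_m)\asymp M_n^{-1}\ \text{ uniformly in }m,\qquad h_n\lesssim M_n^{-1}.
\end{gathered}
\end{equation}
These conditions imply Assumption~\ref{as:slice}.

Our first result bounds the error of a single score. Throughout, $K=9+33/c_0$.

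\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:var}--\ref{as:risk} hold.
\begin{enumerate}
\item[(i)] For every $n\ge2$, every partition, and every $\varepsilon>0$,
\[
\Pr\Bigl(|\widehat\rho_n-\rho|>\frac{2D\varepsilon+L_Rh_n^\beta}{V_0}\Bigr)
\le2^{M_n+2}\exp\Bigl\{-\frac{n\varepsilon^2}{16K\log n}\Bigr\}.
\]
\item[(ii)] Suppose also that Assumption~\ref{as:slice} holds and
\begin{equation}\label{eq:range}
0\le\tau<\min\{a\beta,(1-a)/2\}.
\end{equation}
For every $d>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$,
\[
\Pr\bigl(|\widehat\rho_n-\rho|>dn^{-\tau}\bigr)\le\exp\{-cn^{1-2\tau}/\log n\}.
\]
Here $c$ and $n_0$ depend only on $d$, $\tau$, $D$, and the constants in the assumptions.
\end{enumerate}
\end{theorem}

The main theorem of \citet{chc} is a special case.

\begin{corollary}[{\citealp[Theorem~1]{chc}}]\label{cor:old}
Suppose Assumptions~\ref{as:var}--\ref{as:risk} and \eqref{eq:old} hold, and let
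\begin{equation}\label{eq:oldrange}
0\le\tau<\min\Bigl\{a\beta,\frac{\gamma(1-3a)-a}{4\gamma+2}\Bigr\}.
\end{equation}
There are $c,d>0$, not depending on $n$, such that
\[
\Pr\bigl(|\widehat\rho_n-\rho|>dn^{-\tau}\bigr)=O\bigl(n^a\exp\{-cn^{1-3a-4\tau}\}\bigr).
\]
\end{corollary}

For example, when $\beta=\gamma=1$, the best choice of $a$ permits $\tau<1/10$ in \eqref{eq:oldrange} and $\tau<1/3$ in \eqref{eq:range}.

We next consider many assets. Here the assumptions are understood to hold for every pair $(X^k,Y)$ with the same constants. This uniformity is implicit in \citet{chc}, and \ref{app:remarks} shows that it cannot be dropped.

\begin{theorem}\label{thm:screen}
Under Assumptions~\ref{as:var}--\ref{as:slice} and \eqref{eq:range}, there is $c>0$ such that, for large $n$,
\[
\Pr\Bigl(\max_{k\le p}|\widehat\rho_n^k-\rho^k|>n^{-\tau}\Bigr)\le p\exp\{-cn^{1-2\tau}/\log n\}.
\]
If also $\min_{k\in\mathcal A^\star}\rho^k\ge2\kappa n^{-\tau}$ for some $\kappa>0$ and all large $n$, then there is $c>0$ such that, for large $n$,
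\[
\Pr(\mathcal A^\star\subseteq\widehat{\mathcal A}_n)\ge1-s_n\exp\{-cn^{1-2\tau}/\log n\}.
\]
\end{theorem}

The last result concerns the ordering of the scores.

\begin{theorem}\label{thm:rank}
Under Assumptions~\ref{as:var}--\ref{as:slice} and \eqref{eq:range}, suppose that $\log p_n=o(n^{1-2\tau}/\log n)$ and that, for some $\kappa>0$ and all large $n$,
\[
\min_{k\in\mathcal A^\star}\rho^k-\max_{k\notin\mathcal A^\star}\rho^k\ge2\kappa n^{-\tau}.
\]
Then, almost surely, for all large $n$,
\[
\min_{k\in\mathcal A^\star}\widehat\rho_n^k-\max_{k\notin\mathcal A^\star}\widehat\rho_n^k\ge\kappa n^{-\tau}.
\]
\end{theorem}

Theorems~\ref{thm:screen} and~\ref{thm:rank} contain Theorems~2 and~3 of \citet{chc}. Those results assume \eqref{eq:old} and \eqref{eq:oldrange}, have the tail of Corollary~\ref{cor:old} in place of ours, and require $\log p_n=o(n^{1-3a-4\tau})$ for rank consistency.

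\section{Conclusion}\label{sec:conclusion}

Concentration of the MDS score follows from a scalar inequality applied at one intraday time point at a time. The roughness of the volatility curves therefore has no effect on the bound. Slicing enters only through the bias $L_Rh_n^\beta$ and the number of sign patterns.

Like the theory of \citet{chc}, our results concern a nonrandom partition and the latent curves. Slices at empirical quantiles, and the error from estimating the curves with high frequency returns, call for separate study.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{A scalar inequality}

We use the classical covariance bound of \citet{ibragimov}. Suppose $U$ depends on the observations up to time $t$, and $U'$ on those from time $t+j$ onward. If they take values in intervals of lengths $b$ and $b'$, then
\begin{equation}\label{eq:cov}
|\Cov(U,U')|\le bb'\alpha(j).
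\end{equation}
Indeed, $\Cov(U,U')=\iint\Cov(\mathbf 1\{U>z\},\mathbf 1\{U'>z'\})\,dz\,dz'$. The integrand is at most $\alpha(j)$ in absolute value and vanishes outside a $b\times b'$ rectangle.

\begin{lemma}\label{lem:scalar}
Under Assumption~\ref{as:mix}, let $\xi_t=f(X_t,Y_t)$ with $|\xi_t|\le1$ and $\E\xi_t=0$. For all $n\ge2$ and $\lambda>0$,
\[
\E\exp\Bigl(\lambda\sum_{t=1}^n\xi_t\Bigr)\le\exp(K\lambda^2n\log n).
\]
\end{lemma}

\begin{proof}
Write $S_I=\sum_{t\in I}\xi_t$. Let $\phi(\ell)$ be the maximum of $\log\E e^{\lambda S_I}$ over intervals $I\subseteq\{1,\dots,n\}$ with at most $\ell$ elements. The empty interval is allowed, so $\phi\ge0$.

\emph{Short blocks.} By \eqref{eq:cov}, $\E S_I^2\le|I|\{1+8\sum_{j\ge1}\alpha(j)\}\le(1+8/c_0)|I|$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\begin{equation}\label{eq:short}
\phi(\ell)\le(1+8/c_0)\lambda^2\ell\qquad\text{if }\lambda\ell\le1.
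\end{equation}
This proves the lemma for $\lambda\le1/n$. For $\lambda\ge1$ it follows from $\phi(n)\le\lambda n$. Assume from now on that $1/n<\lambda<1$.

\emph{Doubling.} Put $g=(2\lambda\ell+\log n)/c_0$. Split an interval with at most $2\ell$ elements into its first $\ell$ elements $I$, the next $\lfloor g\rfloor$ elements $G$, and the rest $J$, stopping when the interval is exhausted. Then $|I|,|J|\le\ell$ and $|S_G|\le g$. Either $J$ is empty or its distance from $I$ exceeds $g$, so \eqref{eq:cov} gives
\[
\Cov(e^{\lambda S_I},e^{\lambda S_J})\le e^{2\lambda\ell-c_0g}=1/n.
\]
Hence
\[
\E e^{\lambda(S_I+S_G+S_J)}\le e^{\lambda g}\{e^{2\phi(\ell)}+1/n\}\le e^{\lambda g+2\phi(\ell)+1/n}.
\]
Take logarithms, divide by $2\ell$, and use $1/n<\lambda$:
\begin{equation}\label{eq:double}
\frac{\phi(2\ell)}{2\ell}\le\frac{\phi(\ell)}{\ell}+\frac{\lambda^2}{c_0}+\frac{\lambda}{2\ell}\Bigl(1+\frac{\log n}{c_0}\Bigr).
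\end{equation}

Start from $\ell_0=\lfloor1/\lambda\rfloor$, which lies in $[1/(2\lambda),n)$, and double until reaching a length $N\in[n,2n)$. There are at most $\log_2(2n)$ steps, and the factors $1/(2\ell)$ sum to at most $1/\ell_0\le2\lambda$. By \eqref{eq:short} and \eqref{eq:double},
\[
\phi(n)\le\phi(N)\le2n\lambda^2\Bigl\{3+\frac{8+\log_2(2n)+2\log n}{c_0}\Bigr\}\le K\lambda^2n\log n.\qedhere
\]
\end{proof}

\subsection{The sliced variance}

Fix a partition into $M$ slices. Slices of probability zero are almost surely empty and can be discarded. The population counterpart of $\widehat W$ is
\[
W=\sum_m\Pr(Y\in\Omega_m)V_m,\qquad
V_m=\inf_{\mu\in\mathcal X}\E[d_X^2(X,\mu)\mid Y\in\Omega_m].
\]

\begin{lemma}\label{lem:slice}
Under Assumption~\ref{as:mix}, for all $n\ge2$ and $\varepsilon>0$,
\[
\Pr(|\widehat W-W|>D\varepsilon)\le2^{M+1}\exp\Bigl\{-\frac{n\varepsilon^2}{16K\log n}\Bigr\}.
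\]
\end{lemma}

\begin{proof}
The inequalities defining $\mathcal X$ are preserved by averaging. Thus the pointwise mean of any distribution $Q$ on $\mathcal X$ lies in $\mathcal X$. It minimizes the mean squared error at every $u$, so by \eqref{eq:metric} the Fr\'echet variance of $Q$ is $D\int\Var_Q\{x(u)\}\,\nu(du)$.

Let $\mu_m$ be the pointwise mean of $X$ given $Y\in\Omega_m$, and let $m_t$ be the index of the slice containing $Y_t$. The residual $Z_t(u)=X_t(u)-\mu_{m_t}(u)$ satisfies $|Z_t(u)|\le1$ and $\E[Z_t(u)\mid m_t]=0$. Let $\bar Z_m(u)$ be its sample mean in slice $m$, or zero if the slice is empty. Applying the variance formula to the population and empirical distributions in each slice gives
\[
\frac{\widehat W-W}{D}=\int\Bigl[\frac1n\sum_{t=1}^n\{Z_t(u)^2-\E Z_t(u)^2\}-\sum_m\widehat p_m\bar Z_m(u)^2\Bigr]\nu(du).
\]
Because $|\bar Z_m(u)|\le1$,
\[
\widehat p_m\bar Z_m(u)^2\le\widehat p_m|\bar Z_m(u)|=\Bigl|\frac1n\sum_{t:m_t=m}Z_t(u)\Bigr|.
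\]
A sum of absolute values is a maximum over signs. For $s=(s_0,\dots,s_M)\in\{-1,1\}^{M+1}$, set
\[
\xi_t^{s,u}=\tfrac12\bigl[s_0\{Z_t(u)^2-\E Z_t(u)^2\}+s_{m_t}Z_t(u)\bigr].
\]
Then
\[
\frac{n|\widehat W-W|}{2D}\le\int\max_s\sum_{t=1}^n\xi_t^{s,u}\,\nu(du).
\]
For fixed $s$ and $u$, the variable $\xi_t^{s,u}$ is a centered function of $(X_t,Y_t)$ bounded by one. Jensen's inequality for $\nu$ and Lemma~\ref{lem:scalar} therefore give
\begin{align*}
\E\exp\Bigl(\frac{\lambda n|\widehat W-W|}{2D}\Bigr)
&\le\int\sum_s\E\exp\Bigl(\lambda\sum_{t=1}^n\xi_t^{s,u}\Bigr)\nu(du)\\
&\le2^{M+1}\exp(K\lambda^2n\log n).
\end{align*}
Apply Markov's inequality with $\lambda=\varepsilon/(4K\log n)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The function $\E[d_X^2(X,\mu)\mid Y\in\Omega_m]$ is an average of $F(\mu\mid y')$ over $y'\in\Omega_m$. By Assumption~\ref{as:risk}, it differs from $F(\mu\mid y)$ by at most $L_Rh_n^\beta$ for every $\mu$ and every $y\in\Omega_m$. Taking infima over $\mu$ gives $|V_m-V(y)|\le L_Rh_n^\beta$. Averaging over $y$ and $m$ gives $|W-\E V(Y)|\le L_Rh_n^\beta$.

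By \eqref{eq:ratio},
\[
V_F(\widehat\rho_n-\rho)=\{\E V(Y)-\widehat W\}+(1-\widehat\rho_n)(\widehat V_F-V_F),
\]
and $0\le1-\widehat\rho_n\le1$. Hence
\[
V_0|\widehat\rho_n-\rho|\le L_Rh_n^\beta+|\widehat W-W|+|\widehat V_F-V_F|.
\]
Apply Lemma~\ref{lem:slice} to the given partition, and again to the partition with one slice, for which $\widehat W=\widehat V_F$ and $W=V_F$. Since $2^{M_n+1}+4\le2^{M_n+2}$, part (i) follows.

(ii) Take $\varepsilon=dV_0n^{-\tau}/(4D)$ in (i). Since $\tau<a\beta$, we have $L_Rh_n^\beta/V_0\le dn^{-\tau}/2$ for large $n$. Since $a<1-2\tau$, we have $M_n=o(n^{1-2\tau}/\log n)$, so the factor $2^{M_n+2}$ is absorbed by halving the constant in the exponent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
Under \eqref{eq:old}, we have $0<a<1/3$, so
\[
\frac{\gamma(1-3a)-a}{4\gamma+2}<\frac{1-3a}{4}<\frac{1-a}{2}.
\]
Thus \eqref{eq:oldrange} implies \eqref{eq:range}. Also $n^{1-2\tau}/\log n\ge n^{1-3a-4\tau}$ for large $n$. Apply Theorem~\ref{thm:main}(ii).
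\end{proof}

The remaining deductions are the standard ones in screening \citep{lizhongzhu}.

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
For the first claim, apply Theorem~\ref{thm:main}(ii) with $d=1$ and sum over $k\le p$. For the second, an active asset can be missed only if $|\widehat\rho_n^k-\rho^k|>\kappa n^{-\tau}$. Take $d=\kappa$ and sum over $k\in\mathcal A^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take $d=\kappa/2$ in Theorem~\ref{thm:main}(ii). The bounds $p_n\exp\{-cn^{1-2\tau}/\log n\}$ are summable in $n$. By the Borel--Cantelli lemma, almost surely $\max_{k\le p_n}|\widehat\rho_n^k-\rho^k|\le\kappa n^{-\tau}/2$ for all large $n$. The gap then shrinks by at most $\kappa n^{-\tau}$.
\end{proof}

\section{Two remarks}\label{app:remarks}

\emph{Uniformity over assets.} Let the $Y_t$ be independent and uniform on $[0,1]$. Use slices of equal length with $M_n\asymp n^a$, $0<a<1/4$, and take $p_n=M_n$. Give asset $k$ the return $k^{-1}\sin(2\pi kY_t)$ and a zero curve. Every asset has $V_F^k>0$ and $\rho^k=1$, and Assumptions~\ref{as:mix} and~\ref{as:risk} hold with common constants. For $k=M_n$, however, all population slice means vanish. The score is scale invariant, so Lemma~\ref{lem:slice}, applied to $\sin(2\pi M_nY_t)$, gives $\widehat\rho_n^{M_n}\to0$ in probability. Thus positivity of each $V_F^k$ alone does not suffice for a bound on the maximal error.

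\emph{Other metric spaces.} The form \eqref{eq:metric} was used only in Lemma~\ref{lem:slice}. Suppose instead that $\mathcal X$ is any metric space with $d_X^2\le D$ that has a $\delta$-net of size $\mathcal N(\delta)$ for each $\delta>0$. The quantities $\widehat W$ and $W$ are the infima, over $(\theta_1,\dots,\theta_M)\in\mathcal X^M$, of the sample mean and the expectation of $d_X^2(X_t,\theta_{m_t})$. Restricting each $\theta_m$ to a net of radius $\sqrt D\varepsilon/4$ raises each infimum by at most $D\varepsilon/2$. Lemma~\ref{lem:scalar} and a union bound then give Lemma~\ref{lem:slice} with $2\mathcal N(\sqrt D\varepsilon/4)^M$ in place of $2^{M+1}$. If $\log\mathcal N(\delta)\lesssim\delta^{-1/\gamma}$, Theorem~\ref{thm:main}(ii) therefore holds for
\[
0\le\tau<\min\Bigl\{a\beta,\frac{\gamma(1-a)}{2\gamma+1}\Bigr\},
\]
a range that still contains \eqref{eq:oldrange}.

\end{document}
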